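\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{framed}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Ot}{\tilde{O}}

\title{Betweenness Centrality: One Vertex, All Vertices and All Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Kintali conjectured in 2008 that the betweenness of one vertex is as hard to
compute as that of all vertices, and that the latter is as hard as all-pairs
shortest paths (APSP). We study both conjectures under randomized reductions
that lose only polylogarithmic factors. For graphs with polynomially bounded
integer weights, we prove the second conjecture for \emph{exact} betweenness at
every density, up to $\Ot(n^2)$ additional time. For the same graphs we prove
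the first, with time measured in the number of vertices, for \emph{algebraic}
algorithms. These may treat the weights arbitrarily, but count paths by field
operations. For unweighted directed graphs the first conjecture fails, unless
APSP in such graphs takes only matrix multiplication time. Finally, under the
combinatorial $k$-clique hypothesis, no combinatorial dynamic algorithm for all
vertices is polynomially faster than recomputation after each edge update.
\end{abstract}

\section{Introduction}

Betweenness centrality \cite{freeman} scores a vertex of a network by its share
of the shortest paths between other vertices. The standard algorithm, due to
Brandes \cite{brandes}, finds the shortest paths from every source. It thus
computes $n^2$ distances in order to report $n$ scores, and it is no faster when
only one score is wanted. Kintali \cite{kintali} proved a lower bound for
path-comparison algorithms in directed graphs, and conjectured that both
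features are inherent in the problem.

\begin{framed}
\noindent{\sc Conjecture 1}: One betweenness score is no easier to compute than
all $n$ of them.

\smallskip
\noindent{\sc Conjecture 2}: All $n$ scores are no easier to compute than all
$n^2$ distances.
\end{framed}

\noindent He also asked whether the scores can be maintained under edge updates
in $O(n^2)$ amortized time and $O(n^2)$ space.

The closest earlier result is due to Abboud, Grandoni and Vassilevska Williams
\cite{agv}. For graphs with unique shortest paths, they showed that the
betweenness of one vertex has a truly subcubic algorithm if and only if APSP
does. Their proof passes through negative triangle detection \cite{vw}, and
turns time $n^{3-\epsilon}$ for betweenness into $\Ot(n^{3-\epsilon/3})$ for
APSP. Even a quadratic algorithm for betweenness would give only $\Ot(n^{8/3})$
in this way. Chan, Vassilevska Williams and Xu \cite{cvx23} proved subcubic
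equivalences for related counting problems. Agarwal and Ramachandran \cite{ar}
gave sparsity-preserving reductions to betweenness, which start from problems
such as shortest cycles rather than from APSP.

Alman and Vassilevska Williams \cite{avw} recently solved APSP in
$O(n^{2.9995})$ time. Both sides of these subcubic equivalences are therefore
true, and the equivalences do not tell us whether the problems have the same
exponent. The two conjectures ask for such a comparison.

\subsection{Betweenness Centrality}

A graph $G=(V,E)$ has $n$ vertices and $m$ edges. It is simple, connected and
undirected unless we say otherwise. Edge weights $w(e)$ are positive integers
bounded by $n^{O(1)}$. We write $d(s,t)$ for the distance from $s$ to $t$. The
\emph{path count} $\lambda_{st}$ is the number of shortest paths from $s$ to
$t$, with $\lambda_{ss}=1$. Put
$\delta_{st}(v)=\lambda_{sv}\lambda_{vt}/\lambda_{st}$ if
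$d(s,v)+d(v,t)=d(s,t)<\infty$, and $\delta_{st}(v)=0$ otherwise. The dependency
of $s$ on $v$ and the betweenness of $v$ are
\[
\delta_{s*}(v)=\sum_{t\ne s,v}\delta_{st}(v),\qquad
BC(v)=\sum_{s\ne v}\delta_{s*}(v).
\]
For disjoint sets $S,T$ not containing $v$, let
$BC_{S,T}(v)=\sum_{s\in S,t\in T}\delta_{st}(v)$. To compute a score
\emph{exactly} is to write it as a fraction in lowest terms.

The \emph{distance product} of two matrices is
$(A\star B)_{ij}=\min_k(A_{ik}+B_{kj})$. The exponent of matrix multiplication
is $\omega<2.372$, and $\Ot$ hides polylogarithmic factors. Randomized
algorithms are correct with high probability.

Time is measured on a word RAM with $O(\log n)$-bit words. Papers on betweenness
often charge unit cost for arithmetic on numbers of any length. Used without
restriction, that convention turns a distance product into one ordinary matrix
product \cite{yuval}, so it is unsuitable for a comparison with APSP. In
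Section~\ref{sec:alg} we keep it only for the arithmetic on path counts.

\subsection{Our Results}

\noindent\textbf{Conjecture 2 holds for exact betweenness in weighted graphs}
(Theorem~\ref{thm:apsp}). We give a randomized $\Ot(n^2)$-time reduction from
APSP to $O(\log n)$ exact computations of all scores, on graphs with $\Ot(n)$
vertices and $\Ot(m)$ edges. It applies to arbitrary algorithms. Each score in
our instances has $\Ot(n)$ bits, so the whole answer is about as long as a
distance matrix. When the shortest paths of each pair cover only
polylogarithmically many vertices, we also give a reduction in the opposite
direction (Corollary~\ref{cor:thin}).

\medskip
\noindent\textbf{Conjecture 1 holds for algebraic algorithms in weighted graphs}
(Theorem~\ref{thm:one}). Such an algorithm may process the weights in any way,
but it handles path counts by field operations that remain valid when edges have
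multiplicities. Brandes's algorithm is an example. We show that an algebraic
algorithm for one vertex with time $O(n^c)$, $c\ge2$, gives a randomized
algebraic algorithm for all vertices with time $O(n^c\log^2n)$. It also gives a
randomized word RAM algorithm for APSP with that time. Shortest paths need not
be unique. This reduction does not preserve sparsity.

\medskip
\noindent\textbf{Conjecture 1 conditionally fails in unweighted directed graphs}
(Corollary~\ref{cor:sep}). We compute the score of one vertex of any unweighted
graph by an algebraic algorithm in time $n^{\omega+o(1)}$. The bound holds on
the word RAM when path counts have polylogarithmic length, and improving its
exponent would improve Boolean matrix multiplication. The earlier bounds were
$O(n^\omega\,\mathrm{Diam}(G))$ unit-cost operations for undirected graphs
\cite{kintali}, and $\Ot(n^3)$ word RAM time for arbitrary path counts
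\cite{cvx21}. In contrast, computing all scores exactly is as hard as unweighted
directed APSP, for which no $n^{\omega+o(1)}$ bound is known.

\medskip
\noindent\textbf{Recomputation is conditionally optimal in dynamic graphs}
(Theorem~\ref{thm:dyn}). Under the combinatorial $k$-clique hypothesis, a
combinatorial algorithm with polynomial preprocessing needs $(mn)^{1-o(1)}$
amortized time per edge update to maintain all scores. For such algorithms this
gives a conditional negative answer to Kintali's question.

\section{Lower Bounds}\label{sec:lb}

A sum of fractions with distinct prime denominators determines its terms. We
will give each target its own prime, and arrange that one score contains a bit
of information about every target.

\subsection{Three Tools}

The first tool removes unwanted pairs. Dahlgaard and Evald \cite{de} used a
similar difference between scores in two graphs.

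\begin{lemma}\label{lem:pendant}
For $a,b\in\{0,1\}$, obtain $G_{ab}$ from $G$ by attaching $a$ pendant vertices
to each vertex of $S$ and $b$ to each vertex of $T$, using unit edges. Let
$BC_{ab}$ denote betweenness in $G_{ab}$. For $v\in V\setminus(S\cup T)$,
\[
BC_{11}(v)-BC_{10}(v)-BC_{01}(v)+BC_{00}(v)=2\,BC_{S,T}(v).
\]
For directed $G$, with the new edges directed into $S$ and out of $T$, the same
holds without the factor $2$. Every nonzero path count of $G_{ab}$ is a path
count of $G$.
\end{lemma}

\begin{proof}
A pendant vertex is never interior to a path, and its shortest paths are those
of its neighbor extended by one edge. The alternating sum cancels every pair
except those consisting of one pendant vertex at $S$ and one at $T$.
\end{proof}

\begin{lemma}\label{lem:bundle}
For $1\le c<2^h$ there is a connected unweighted graph, called a
\emph{$c$-bundle}, with $5h-3$ vertices, $O(h)$ edges and two ends. The ends are
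joined by exactly $c$ shortest paths, of length $2h-1$.
\end{lemma}

\begin{proof}
Take $u_0,\dots,u_{h-1}$ and join consecutive ones by two paths of length $2$.
Take a path $v_1,\dots,v_{2h-1}$, and join $u_i$ to $v_{2i+1}$ if bit $i$ of $c$
is $1$. The ends are $u_0$ and $v_{2h-1}$. Put $u_i$ at level $2i$ and $v_j$ at
level $j$, so that all edges join consecutive levels. The shortest paths between
the ends are the ascending ones, and $2^i$ of them use the edge $u_iv_{2i+1}$
when it is present.
\end{proof}

A \emph{directed bundle} has all its edges directed upward. Any two of its
vertices are joined by fewer than $2^h$ paths.

\begin{lemma}\label{lem:decode}
Let $p_1,\dots,p_r\le n^{O(1)}$ be distinct primes. From $y=\sum_j c_j/p_j$,
where the $c_j$ are integers with $0\le c_j<p_j$, we can recover all $c_j$ in
time $r\log^{O(1)}n$.
\end{lemma}

\begin{proof}
Let $P=\prod_jp_j$. Then $yP\equiv c_j(P/p_j)\pmod{p_j}$, and $P/p_j$ is
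invertible modulo $p_j$. Remainder trees \cite[Chapter 10]{gg} give all the
residues $yP\bmod p_j$ and $P\bmod p_j^2$ in near-linear time. The latter
determine $(P/p_j)\bmod p_j$.
\end{proof}

\subsection{Weighted Graphs}

\begin{theorem}\label{thm:apsp}
APSP in a weighted graph reduces, in randomized time $\Ot(n^2)$, to computing
all scores exactly in $O(\log n)$ weighted graphs with $O(n\log n)$ vertices and
$O(m+n\log n)$ edges. With high probability every score in these graphs has
$\Ot(n)$ bits. This holds both for undirected and for directed graphs.
\end{theorem}

\begin{proof}
We first treat undirected graphs, with $V=\{0,\dots,n-1\}$.

\medskip\noindent\emph{Breaking ties.}
Replace $w(e)$ by $nR\,w(e)+r(e)$, where the $r(e)$ are independent and uniform
in $\{0,\dots,R-1\}$ and $R$ is a large polynomial in $n$. Every new shortest
path was shortest before. By the isolation lemma \cite{mvv}, a given pair has a
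tie with probability at most $m/R$. So we may assume that shortest paths are
unique and edge weights are distinct. Let $M$ be the largest new weight.

For all $s,t$, including $s=t$, a unique neighbor $u=\pi(s,t)$ of $t$ now
minimizes $d(s,u)+w(u,t)$. Call the minimum $d^+(s,t)$; it is at most $nM$. For
$s\ne t$, the vertex $\pi(s,t)$ is the parent of $t$ in the shortest path tree
of $s$. These trees give the original distances in $O(n^2)$ time. It therefore
suffices to fix a bit position and find that bit of every $\pi(s,t)$. Write
$\beta(u)$ for that bit of $u$.

\medskip\noindent\emph{Construction.}
Let $p_t$, $t\in V$, be the first $n$ odd primes, and let $h$ be least with
$2^h>\max_tp_t$. Put
\[
K=10h,\qquad D=K(nM+1),\qquad L=4D.
\]
The new graph has three \emph{tiers}, each consisting of disjoint
\emph{pieces} and a hub.
\begin{enumerate}
\item The left tier has a piece for each $s\in V$. It is a path
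$x_{s,0},a_s,x_{s,1}$ with unit edges.
\item The middle tier has two pieces. They are copies of $G$ with weights
multiplied by $K$. The copies of $v$ are $v^0$ and $v^1$.
\item The right tier has a piece for each $t\in V$. It consists of a $1$-bundle
from $y_{t,0}$ to $b_t$ and a $(p_t-1)$-bundle from $y_{t,1}$ to $b_t$.
\end{enumerate}
Each hub is joined to all other vertices of its tier by edges of weight $D$.
Edges between tiers are called \emph{links}. For $i\in\{0,1\}$ and $s\in V$, a
link of weight $L$ joins $x_{s,i}$ to $s^i$. For each $t$ and each neighbor $u$
of $t$, a link of weight $L+Kw(u,t)$ joins $u^i$ to $y_{t,j}$, where
$j=(i+\beta(u))\bmod2$.

\medskip\noindent\emph{Shortest paths.}
Each piece has diameter less than $D$, and each tier has diameter at most $2D$.
Hence two vertices whose tiers are $k\in\{0,1,2\}$ apart are at distance at most
$kL+7D<(k+2)L$. Their shortest paths therefore use exactly $k$ links.

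Inside a tier, shortest paths between vertices of one piece stay in that piece.
Every other pair has a unique shortest path, which contains the hub. Thus ties
inside a tier occur only in right pieces, where path counts are at most
$2^{10h}$. A shortest path consists of at most two links and three shortest
paths inside tiers, so all path counts are $n^{O(1)}$.

Now let $f,g$ be non-hub vertices, with $f$ in a tier $k\ge1$ steps to the left
of $g$. Let $s,t$ be the vertices of $G$ to which they correspond. Put
$\rho=d(s,t)$ if $g$ is in the middle tier, and $\rho=d^+(s,t)$ otherwise. The
diameters of a left and a right piece sum to less than $K$, so
\[
d(f,g)<kL+K(\rho+1)\le kL+D.
\]
A shortest path from $f$ to $g$ consequently avoids the hubs, meets just one
copy of $G$, and traces a walk of length $\rho$ in $G$. This walk is unique.
Once the copy is chosen, the path is determined until it reaches $g$ or enters
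the right tier. The two copies lead to different entry vertices $y_{t,j}$.

\medskip\noindent\emph{Length of the scores.}
For such a pair, $\lambda_{fg}=1$ if $g$ is in the middle tier. Otherwise
$\lambda_{fg}$ is $\lambda_{y_{t,0}g}$, $\lambda_{y_{t,1}g}$ or their sum, which
gives three possible values for each $g$. Among the remaining pairs, only the
$O(n\log^2n)$ pairs that lie in one right piece or include a hub can have path
count other than $1$. So there are $\Ot(n)$ distinct path counts. Their product
has $\Ot(n)$ bits and is a common denominator of all scores. The same is true in
the four graphs of Lemma~\ref{lem:pendant}.

\medskip\noindent\emph{Decoding.}
From $a_s$ to $b_t$, both copies give paths of the same length. One copy leads
into the $1$-bundle and the other into the $(p_t-1)$-bundle, so there are $p_t$
shortest paths. None of them meets another left piece. With $S=\{a_s\}$ and
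$T=\{b_t\}$ we get
\[
BC_{S,T}(x_{s,0})=\sum_{t\in V}\frac{c_{st}}{p_t},\qquad
c_{st}=\begin{cases}1&\text{if }\beta(\pi(s,t))=0,\\
p_t-1&\text{if }\beta(\pi(s,t))=1.\end{cases}
\]
Lemma~\ref{lem:pendant} gives these $n$ sums from four instances, and
Lemma~\ref{lem:decode} decodes them in $\Ot(n^2)$ time.

\medskip\noindent\emph{Directed graphs.}
Omit the hubs. Direct the left pieces away from $a_s$, the links from left to
right, and the bundles toward $b_t$. Use in-neighbors of $t$ in place of
neighbors. Isolation also makes the shortest cycle through each vertex unique,
which defines $\pi(s,s)$ when such a cycle exists. Paths now cross the tiers in
order automatically. The rest of the argument is unchanged, with $c_{st}=0$ when
$b_t$ is unreachable from $a_s$.
\end{proof}

Call a graph \emph{thin} if the shortest paths between any two vertices together
cover $\log^{O(1)}n$ vertices. On these graphs the reduction can be reversed.

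\begin{corollary}\label{cor:thin}
APSP in arbitrary weighted graphs, and exact betweenness of all vertices in thin
weighted graphs, reduce to each other. Both reductions are randomized, take
$\Ot(n^2)$ time, and make $\Ot(1)$ calls on graphs with $\Ot(n)$ vertices.
\end{corollary}

\begin{proof}
APSP reduces to $O(\log n)$ distance products with finite entries in some range
$[0,R]$. For one product $A\star B$, join row vertex $i$ to middle vertex $k$
with weight $2R+1+A_{ik}$, and $k$ to column vertex $j$ with weight
$2R+1+B_{kj}$. The distances give the product, and every shortest path has at
most two edges. Apply the construction above to this graph, but replace each hub
by edges of weight $2D$ between all vertices in different pieces of its tier.
The shortest paths of any pair now lie in at most two left or right pieces and
$O(1)$ other vertices. The instances are therefore thin.

Conversely, suppose the shortest paths of each pair cover at most $\kappa$
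vertices. Compute all distances. The vertices covered for $(s,t)$ are the
minimizers of $d(s,v)+d(v,t)$. Sample each vertex with probability $1/\kappa$.
Find the best sampled $v$ for every pair by one distance product, storing $v$ in
the low-order bits. A fixed minimizer is the only sampled minimizer with
probability at least $1/(e\kappa)$. Hence $O(\kappa\log n)$ rounds list all
minimizers for all pairs.

The list for $(s,t)$ contains every predecessor of $t$ on a shortest path from
$s$. We can thus compute the path counts, each at most $2^\kappa$, in order of
increasing distance. There are at most $\kappa n^2$ nonzero fractions
$\delta_{st}(v)$. Adding them in balanced trees takes $\Ot(n^2)$ time.
\end{proof}

\subsection{Unweighted Graphs}

Without weights we cannot break ties. Instead we decode the distance modulo
small primes, a quantity on which all shortest paths of a pair agree.

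\begin{theorem}\label{thm:dir}
APSP in unweighted directed graphs reduces, in randomized time $\Ot(n^2)$, to
computing all scores exactly in $\Ot(1)$ unweighted acyclic directed graphs.
These have $\Ot(n)$ vertices, polynomially bounded path counts, and scores of
$\Ot(n)$ bits.
\end{theorem}

\begin{proof}
Zwick \cite{zwick} reduces the problem, in randomized time $\Ot(n^2)$, to
$O(\log n)$ distance products of an $n\times r$ matrix $A$ and an $r\times n$
matrix $B$. The entries lie in $\{0,\dots,\ell,\infty\}$, where $r\le n$ and
$r\ell=O(n\log n)$. Following \cite{cvx21}, represent a product by an acyclic
graph $H$. For each $k$ take a directed path $k_{-\ell},\dots,k_\ell$. For each
row $s$ and column $t$ take a vertex, with edges $s\to k_{-A_{sk}}$ and
$k_{B_{kt}}\to t$ for the finite entries. Then $d_H(s,t)=2+(A\star B)_{st}$. Any
two vertices of $H$ are joined by at most $n$ paths.

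Fix a prime $q=O(\log n)$. Choose distinct primes $p_t>q$ of size $O(n\log n)$,
and the least $h$ with $2^h>\max_tp_t$. Take vertices $(v,i)$ for $v\in V(H)$
and $i\in\mathbb Z_q$, with an edge $(u,i)\to(v,i+1)$ for each edge $u\to v$ of
$H$. For each row $s$ add a vertex $a_s$ with edges to all $(s,i)$. For each
column $t$ add a vertex $b_t$, with a directed $c_{t,j}$-bundle from each
$(t,j)$ to $b_t$. Here $c_{t,0}=p_t-q+1\ge2$, and $c_{t,j}=1$ for $j\ne0$.

Each shortest path from $s$ to $t$ in $H$ has $q$ lifts, and the lift starting
at $(s,i)$ ends at $(t,i+d_H(s,t))$. Since $\sum_jc_{t,j}=p_t$, the sets
$S=\{a_s\}$ and $T=\{b_t\}$ satisfy
\[
BC_{S,T}\big((s,i)\big)=\sum_{t:\,d_H(s,t)<\infty}
\frac{c_{t,\,i+d_H(s,t)}}{p_t}.
\]
Lemmas~\ref{lem:pendant} and~\ref{lem:decode} reveal which distances are finite,
and their residues modulo $q$. We repeat this for the smallest primes whose
product exceeds $2\ell+2$, and apply the Chinese remainder theorem.

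Each nonzero path count in these graphs is a number of paths in $H$ multiplied
by $1$, by some $p_t$, or by a path count inside a bundle. Both factors are at
most $2^h=O(n\log n)$. So every path count divides
$\mathrm{lcm}(1,\dots,2^h)^2$, which has $O(2^h)$ bits by Chebyshev's bound.
\end{proof}

A single score can already encode a Boolean matrix product.

\begin{theorem}\label{thm:bmm}
The Boolean product of two $n\times n$ matrices reduces, in time $\Ot(n^2)$, to
computing one score exactly in each of four unweighted undirected graphs with
$\Ot(n)$ vertices and path counts of $O(\log^2n)$ bits.
\end{theorem}

\begin{proof}
Let $S$ be the rows of the first matrix $X$, and $T$ the columns of the second
matrix $Y$. Discard inner indices whose column in $X$ is zero. Choose $n^2$
distinct odd primes $p_{st}<2^h$, with $h=O(\log n)$. Connect $S$ to $T$ in
three ways.
\begin{enumerate}
\item For each $s$ and $i<h$, attach a $2^i$-bundle to $s$ by one end. Join its
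other end to every $t$ for which bit $i$ of $p_{st}-1$ is $1$.
\item Take a path of length $2h-2$. Join its first vertex $x$ to all of $S$, and
its last vertex to all of $T$.
\item For each inner index $k$, take a path of length $2h-3$. Join its first
vertex to the $s$ with $X_{sk}=1$, and its last vertex to the $t$ with
$Y_{kt}=1$.
\end{enumerate}
The first two parts give $p_{st}$ paths of length $2h$ from $s$ to $t$, exactly
one of which contains $x$. The third gives a path of length $2h-1$ exactly when
$(XY)_{st}=1$. A path through a further vertex of $S\cup T$ has length at least
$2h+1$. Thus $BC_{S,T}(x)$ is the sum of $1/p_{st}$ over the zero entries of
$XY$, and Lemmas~\ref{lem:pendant} and~\ref{lem:decode} apply. The diameter is
$O(\log n)$, which bounds the path counts.
\end{proof}

\section{Algebraic Algorithms}\label{sec:alg}

Give each edge $e$ a variable $z_e$, its \emph{multiplicity}. Let
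$\lambda_{st}(z)$ be the sum of $\prod_{e\in P}z_e$ over the shortest paths $P$
from $s$ to $t$. The formulas of Section~1.1 then define a rational function
$BC(v;z)$. At positive integers it is the betweenness in the graph with $z_e$
parallel copies of each edge $e$. At $z=\mathbf 1$ it is $BC(v)$.

\begin{definition}{\sc An Algebraic Algorithm}:
An algebraic algorithm for betweenness is a possibly randomized word RAM
algorithm that reads a weighted graph and writes a straight-line program over
$\mathbb Q$, with operations $+,-,\times,\div$, for the requested functions
$BC(v;z)$. At $z=\mathbf 1$, the program must not divide by zero and all its
values must have $n^{O(1)}$ bits. The running time is the time taken to write
the program.
\end{definition}

Executing the program at $z=\mathbf 1$ gives the exact scores. The definition
thus charges one unit for each operation on path counts, as do
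\cite{brandes,kintali}. Brandes's algorithm is algebraic: one inserts the factor
$z_e$ wherever its recurrences cross an edge $e$. The definition also permits
subtraction, fast matrix multiplication, and unrestricted access to the weights.

\subsection{Unweighted Graphs}

\begin{theorem}\label{thm:fast}
The betweenness of one vertex $x$ of an unweighted graph, directed or not, has a
deterministic algebraic algorithm with time $n^{\omega+o(1)}$. If all path
counts have $\log^{O(1)}n$ bits, then $BC(x)$ can be computed exactly on the
word RAM in the same time.
\end{theorem}

\begin{proof}
Let $N$ be an $n\times n$ matrix, and let $\alpha_s,\beta_t\in\{0,\dots,n\}$. We
can compute the rows $e_s^{\top}N^{\alpha_s}$, for all $s$ together, with
$O(\log n)$ matrix products. Start with the rows $e_s^{\top}$, and in round $j$
multiply by $N^{2^j}$ those rows for which bit $j$ of $\alpha_s$ is $1$. Compute
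the columns $N^{\beta_t}e_t$ likewise. One more product gives
$(N^{\alpha_s+\beta_t})_{st}$ for all $s,t$.

Consider the $s,t\ne x$ for which $d(s,x)$ and $d(x,t)$ are finite. Let $A$ be
the adjacency matrix. First use Boolean products, with $N=I+A$,
$\alpha_s=d(s,x)-1$ and $\beta_t=d(x,t)$. The resulting entry is zero exactly
when $d(s,t)=d(s,x)+d(x,t)$. This identifies the pairs that contribute to
$BC(x)$.

Next let $N$ be the adjacency matrix with entries $z_e$, and take
$\alpha_s=d(s,x)$ and $\beta_t=d(x,t)$. For a contributing pair, the resulting
entry is $\lambda_{st}(z)$. Coordinate $x$ of the computed row is
$\lambda_{sx}(z)$, and coordinate $x$ of the computed column is
$\lambda_{xt}(z)$. It remains to add at most $n^2$ fractions. All values at
$z=\mathbf 1$ have polynomial length.

If all path counts are less than $2^b$, set $z=\mathbf 1$ and reduce modulo
$2^b$ after each matrix product. Then add the fractions in a balanced tree.
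\end{proof}

Together with Theorem~\ref{thm:dir}, this separates one vertex from all.

\begin{corollary}\label{cor:sep}
On unweighted acyclic directed graphs with polynomially bounded path counts and
scores of $\Ot(n)$ bits, one score can be computed exactly in word RAM time
$n^{\omega+o(1)}$. All scores cannot, unless APSP in arbitrary unweighted
directed graphs has a randomized $n^{\omega+o(1)}$ algorithm.
\end{corollary}

Zwick's exponent for the latter problem is at least $2.5$ even if $\omega=2$,
and \cite{avw} lowers it by only a small constant. Yuster \cite{yuster} found a
similar gap between the known bounds for directed diameter and directed APSP.

\subsection{Weighted Graphs}

Suppose that one score can be computed by an algebraic algorithm in time
$\tau(n,M)$, on connected undirected graphs with at most $n$ vertices and
weights at most $M$. We take $\tau$ to be nondecreasing, polynomially bounded,
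and at least $n^2$.

\subsubsection{From One Vertex to a Matrix Product}

We use the theorem of Baur and Strassen \cite{bs}. A straight-line program for
one rational function can be turned, in linear time, into a program for all its
first partial derivatives, with no new divisors. Cygan, Gabow and Sankowski
\cite{cgs} applied it to other path problems. The graph below adapts the
negative triangle construction of \cite{agv}.

\begin{lemma}\label{lem:tight}
Let $A,B,C$ be $n\times n$ integer matrices. Suppose that the entries of $A$ and
$B$ lie in $[0,R]$, where $R\ge1$, and that $0\le C\le A\star B$ entrywise. In
time $O(\tau(6n+1,18R))$ we can write a program for all the forms
\[
Z_{ij}(X,Y)=\sum_{k:\,A_{ik}+B_{kj}=C_{ij}}X_{ik}Y_{kj}.
\]
It divides only by nonzero values that do not depend on $X,Y$. Its values have
$n^{O(1)}$ bits whenever the entries of $X$ and $Y$ do.
\end{lemma}

\begin{proof}
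Put $L=6R$. Take vertices $a_i$ at level $0$, $b_k$ and $x$ at level $1$, $c_j$
at level $2$, and $a'_i$ at level $3$. The edges are as follows.
\[
\begin{array}{c|ccccccc}
\text{edge}&a_ib_k&b_kc_j&c_ja'_i&a_ix&xa'_i&a_ia'_i&a_ia'_l\ (l\ne i)\\ \hline
\text{weight}&L+A_{ik}&L+B_{kj}&L-C_{ij}&L&2L&3L&3L-1\\
\text{multiplicity}&X_{ik}&Y_{kj}&U_{ij}&1&1&\xi_i&1
\end{array}
\]
Since $C_{ij}\le2R$, each edge weighs at least $4R$ for every level it crosses.
A path from level $0$ to level $3$ that ever descends makes at least five
crossings, so it weighs at least $20R>3L$. Shortest paths from level $0$ to
level $3$ therefore ascend.

The ascending path from $a_i$ to $a'_l$ through $x$ weighs $3L$, so it is not
shortest when $l\ne i$. When $l=i$, the inequality $C\le A\star B$ gives
$d(a_i,a'_i)=3L$. The shortest paths are then the path through $x$, the direct
edge, and the paths $a_ib_kc_ja'_i$ with $A_{ik}+B_{kj}=C_{ij}$. With
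$S=\{a_i\}$ and $T=\{a'_i\}$ we obtain
\[
F:=BC_{S,T}(x;z)=\sum_i\frac1{\Lambda_i},\qquad
\Lambda_i=1+\xi_i+\sum_jU_{ij}Z_{ij}(X,Y).
\]
Lemma~\ref{lem:pendant} holds with multiplicities, by the same proof. Four calls
on graphs with at most $6n+1$ vertices thus give a program for $F$. Now
\[
\frac{\partial F}{\partial U_{ij}}=-\frac{Z_{ij}}{\Lambda_i^2},\qquad
\frac{\partial F}{\partial\xi_i}=-\frac1{\Lambda_i^2}.
\]
The Baur--Strassen theorem and $n^2$ further divisions give a program $\Pi$ for
all $Z_{ij}$. No divisor in $\Pi$ vanishes when all variables equal $1$.

To make the program valid at every $X,Y$, we use Strassen's elimination of
divisions \cite{strassen}. Set $U_{ij}=\xi_i=1$. Replace $X_{ik}$ by
$1+\varepsilon X_{ik}$ and $Y_{kj}$ by $1+\varepsilon Y_{kj}$, and run $\Pi$ on
power series modulo $\varepsilon^3$. Each instruction becomes $O(1)$
instructions on coefficients. The only divisors are the values at $\mathbf 1$ of
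the divisors of $\Pi$. By bilinearity, the coefficient of $\varepsilon^2$ in
output $(i,j)$ is $Z_{ij}(X,Y)$.

Finally we bound the lengths of the numbers. There are three new groups of
values: the derivatives at $\mathbf 1$, the coefficients of $\varepsilon$, and
the coefficients of $\varepsilon^2$. Each group solves a nonsingular triangular
linear system of polynomial size. Its data are obtained by $O(1)$ operations
each from the inputs, the original values at $\mathbf 1$, and the earlier
groups. Three applications of Cramer's rule show that all lengths are
polynomial.
\end{proof}

The lemma requires a lower bound $C$ on the distance product. The standard
technique of scaling supplies one that is within $2$ of the truth.

\begin{lemma}\label{lem:minplus}
For $A,B$ as above and $R=n^{O(1)}$, the product $A\star B$ can be computed on
the word RAM in randomized time $O(\tau(6n+1,18R)\log n)$.
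\end{lemma}

\begin{proof}
Given $0\le C\le A\star B$, we have $C_{ij}=(A\star B)_{ij}$ exactly when the
integer $Z_{ij}(\mathbf 1,\mathbf 1)\in[0,n]$ is nonzero. Evaluate the program
of Lemma~\ref{lem:tight} at $X=Y=\mathbf 1$, modulo a random prime $p>n$. Over
$\mathbb Q$ it has polynomially many values of polynomial length. Only
$n^{O(1)}$ primes divide the denominator of a value or the numerator of a
divisor. So a prime of $O(\log n)$ bits avoids all of them with high
probability. We thus learn which entries of $C$ are correct, in time
$O(\tau(6n+1,18R))$.

Let $C^{(r)}=\lfloor A/2^r\rfloor\star\lfloor B/2^r\rfloor$. This matrix is zero
when $2^r>R$, and entrywise
\[
2C^{(r+1)}\le C^{(r)}\le2C^{(r+1)}+2.
\]
To find $C^{(r)}$, start from $C=2C^{(r+1)}$. Apply the test above to the
rounded matrices, and add $1$ to every incorrect entry of $C$. This preserves
$C\le C^{(r)}$, and after two rounds $C=C^{(r)}$. We reach $C^{(0)}$ after
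$O(\log n)$ tests.
\end{proof}

The \emph{geodetic semiring} \cite{batagelj} consists of pairs $(\ell,c)$ of a
length and a count. Multiplication adds lengths and multiplies counts. Addition,
written $\oplus$, keeps the pair of smaller length, and adds the counts if the
lengths are equal. The zero is $(\infty,0)$ and the unit is $(0,1)$.

The two lemmas multiply matrices over this semiring. Lemma~\ref{lem:minplus}
computes the lengths $C=A\star B$. Lemma~\ref{lem:tight}, with this $C$, writes
a program for the counts. If the finite lengths are at most $R$, we represent
$\infty$ by $2R+1$ and replace every result of length above $2R$ by
$(\infty,0)$.

\subsubsection{Forward Pass}

Let $G$ be directed or undirected, with weights at most $M$. Let $W$ have entry
$(w(e),z_e)$ for each edge $e$, and $(\infty,0)$ elsewhere. For
$r=\lceil\log_2n\rceil$, uniqueness of binary expansions gives
\[
\prod_{j<r}\big(I\oplus W^{2^j}\big)=\bigoplus_{i<2^r}W^i.
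\]
Each walk with fewer than $2^r$ edges occurs once on the right. Weights are
positive, so the lightest walks are paths. Entry $(s,t)$ is therefore
$(d(s,t),\lambda_{st}(z))$. The left side takes $O(\log n)$ semiring products,
with finite lengths at most $2nM$. At $z=\mathbf 1$ all counts have $O(n\log n)$
bits.

\subsubsection{Backward Pass}

One more product gives all dependencies. Define
\[
P_{st}=\big(nM-d(s,t),\,1/\lambda_{st}(z)\big),\qquad
Q_{tv}=\big(d(v,t),\,\lambda_{vt}(z)\big),
\]
with entry $(\infty,0)$ when the distance is infinite. Let $v\ne s$ be reachable
from $s$. The triangle inequality gives $d(v,t)-d(s,t)\ge-d(s,v)$, with equality
at $t=v$. Hence the count in $(PQ)_{sv}$ is
\[
\sum_{t:\,d(s,v)+d(v,t)=d(s,t)<\infty}\frac{\lambda_{vt}(z)}{\lambda_{st}(z)}
=\frac{1+\delta_{s*}(v;z)}{\lambda_{sv}(z)},
\]
where the $1$ comes from $t=v$. All scores follow with $O(n^2)$ more operations.
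At $z=\mathbf 1$, every product in the two passes has inputs of polynomial
length, and the additional divisors $\lambda_{st}$ are nonzero. By
Lemma~\ref{lem:tight}, the resulting algorithm is algebraic. The distances were
computed on the word RAM while its program was being written. We have proved the
following.

\begin{theorem}\label{thm:one}
Suppose the betweenness of one vertex has an algebraic algorithm with time
$\tau(n,M)\ge n^2$ on connected undirected graphs with weights at most $M$.
Then, in directed or undirected graphs with weights at most $M=n^{O(1)}$, the
betweenness of all vertices has a randomized algebraic algorithm with time
\[
O\big(\tau(6n+1,O(nM))\log^2n\big).
\]
APSP in these graphs has a randomized word RAM algorithm with the same time.
\end{theorem}

\section{Dynamic Graphs}

Pontecorvi and Ramachandran \cite{pr} maintain all scores in amortized time
$O(\nu^{*2}\log^2n)$, where $\nu^*$ bounds the number of edges on shortest paths
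through one vertex. This is nearly quadratic when $\nu^*=O(n)$. For general
graphs, Bergamini et al.\ \cite{bergamini} update one score after an edge
insertion with $O(n^2)$ operations, and observe that nothing better than $O(mn)$
was known for all scores. We give evidence that this gap cannot be closed by
combinatorial algorithms.

The \emph{combinatorial $k$-clique hypothesis} says that, for every fixed
$k\ge3$ and $\epsilon>0$, no combinatorial algorithm detects a $k$-clique among
$N$ vertices in time $O(N^{k-\epsilon})$. As usual, ``combinatorial'' is an
informal term that excludes fast matrix multiplication. As in other dynamic
lower bounds \cite{jx}, we enumerate part of the clique through updates.

\begin{theorem}\label{thm:dyn}
Assume the combinatorial $k$-clique hypothesis, and fix $\epsilon>0$ and a
rational $\gamma\in(0,1]$. No combinatorial algorithm with polynomial
preprocessing maintains all scores to additive error $n^{-2}$, in unweighted
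graphs with $O(n^{1+\gamma})$ edges, in amortized time
$O(n^{2+\gamma-\epsilon})$ per edge insertion or deletion. The same holds for
worst-case time with insertions only.
\end{theorem}

\begin{proof}
Write $\gamma=b/a$ and $k=2a+b+c$, with $c$ chosen below. We may assume
$\epsilon\le1$. Let $\Gamma$ be a graph on $N$ vertices. Call two cliques of
$\Gamma$ \emph{compatible} if they are disjoint and their union is a clique. Let
$S$ and $T$ each contain one vertex for every $a$-clique, and add the following.
\begin{enumerate}
\item For each $b$-clique $v$, add a path $v_1v_2v_3$. Join $v_1$ to the
$s\in S$ compatible with $v$, and $v_3$ to the $t\in T$ compatible with $v$.
\item For each vertex $y$ of $\Gamma$, add vertices $y',y'',y'''$ and the edge
$y'y''$. Join $y'$ to the $s$ incompatible with $\{y\}$. Join $y''$ to the $t$
containing $y$, and $y'''$ to the $t$ incompatible with $\{y\}$.
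\item Add a vertex $f$ adjacent to all of $S$, a vertex $g$ adjacent to all of
$T$, and $N^a$ padding vertices.
\item Add an apex, joined to each vertex above by its own path of length $2$.
\end{enumerate}
The graph has $n=\Theta(N^a)$ vertices and $O(N^{a+b})$ edges. For each
$c$-clique $Q$ in turn, insert the $2c$ edges $y'g$ and $fy'''$ for $y\in Q$,
read the scores, and delete these edges again.

Every distance from $s\in S$ to $t\in T$ is $3$ or $4$. The paths of length $3$
have the forms $sy'y''t$, $sy'gt$ and $sfy'''t$. Such paths exist, respectively,
when $s$ is incompatible with $t$, when $s$ is incompatible with $Q$, and when
$t$ is incompatible with $Q$. So $d(s,t)=4$ exactly when $s,t,Q$ are pairwise
compatible. In that case there is one shortest path through the apex, one path
$sv_1v_2v_3t$ for each $v$ compatible with both $s$ and $t$, and no other.

Let $v$ be compatible with $Q$. It follows that $BC_{S,T}(v_2)\ge1/(N^b+1)$ if
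$Q\cup v$ extends to a $k$-clique, and $BC_{S,T}(v_2)=0$ otherwise. We maintain
the four graphs of Lemma~\ref{lem:pendant}. For large $N$, error $n^{-2}$ in
their scores is small enough to distinguish the two cases.

If preprocessing takes time $O(n^\sigma)$, the total time is
$O(N^{a\sigma}+N^{c}\cdot N^{2a+b-a\epsilon})$. For $c>a\sigma$ this is
$O(N^{k-a\epsilon})$, contrary to the hypothesis. An insertion-only algorithm
with a worst-case bound suffices as well, since we can record its changes to
memory and undo them after each $Q$.
\end{proof}

\section{Open Problems}

\begin{enumerate}
\item Does Conjecture 1 hold for arbitrary algorithms on weighted graphs?
Theorem~\ref{thm:one} needs a program that can be differentiated.
\item Can the reduction of Theorem~\ref{thm:one} preserve sparsity? Ours uses
$n^2$ edges to store the matrix $C$.
\item The reductions of Section~\ref{sec:lb} read many bits from each score. For
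arbitrary algorithms, does APSP reduce with polylogarithmic loss to computing
only $O(\log n)$ bits of every score?
\item Can fast matrix multiplication give $\Ot(n^2)$ update time for all scores?
Theorem~\ref{thm:dyn} does not exclude this.
\end{enumerate}

\end{document}
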